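\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}

\title{Multi-Message PIR with Private Side Information:\\A Short Proof for the Two Known Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A library of $K$ files is replicated at $N$ non-colluding servers. A user who holds $M$ of the files wants $P$ others, and must hide both index sets, jointly, from each server. Shariatpanahi, Jafari Siavoshani and Maddah-Ali found the minimum download per retrieved symbol, with no constraint on the file length, when $P\ge (K-M)/2$ and when $P$ divides $K-M$. We give a short, self-contained proof of their theorem. In the first regime, the queries are shifts of one random vector. In the second, the servers form sums in which files appear independently, and the user decodes by successive cancellation. These schemes replace the Banawan--Ulukus constructions used in the original proof, and the load is obtained without solving a recurrence. One standard entropy inequality gives the converse in both regimes.
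\end{abstract}

\section{Introduction}
In private information retrieval (PIR), introduced in \cite{Chor}, a user fetches data from several servers while keeping each of them ignorant of what is being fetched. The capacity for one requested file was found in \cite{SunJafar}, and was later achieved with much shorter files in \cite{Tian}. The authors of \cite{Banawan} consider requests for $P$ out of $K$ files, and find the capacity when $P\ge K/2$ and when $P$ divides $K$.

A second line of work gives the user $M$ files whose indices must also stay hidden. For one requested file, this problem is solved in \cite{Kadhe} for a single server and in \cite{Chen} for several. Shariatpanahi, Jafari Siavoshani and Maddah-Ali \cite{SJM} join the two lines. They show that if $P\ge (K-M)/2$ or $P$ divides $K-M$, then the capacity equals that of a library of $K-M$ files without side information. Their proof places an MDS code on top of the schemes of \cite{Banawan}, and most of its difficulty lies in the second of those schemes. There, the numbers of sums of each size are generated by a linear recurrence of order $P$, and the load is computed from its $P$ complex characteristic roots.

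Later works give other schemes for parts of the problem. For $M=0$, the schemes in \cite{WangScalar,WangLow} use short files, but require $N=P+1$ and $P\mid N-1$, respectively, where $N$ is the number of servers. The optimality proof in \cite{WangLow} again passes through the roots of a recurrence. The works \cite{LP,Issa} choose the numbers of sums by linear or integer programming, and \cite{LP} notes that its schemes can replace that of \cite{Banawan} in \cite{SJM}. The scheme in \cite{Erhili} uses private side information without MDS codes, for $P=1$ and $N\ge M+1$.

In this paper, we prove the whole theorem of \cite{SJM} without invoking any earlier PIR result. The main step is to let a sum omit each file independently with probability $\rho\approx N^{-1/P}$. A fraction $\rho^{P}$ of the sums then contain no requested file, and a fraction $\rho^{K-M}$ are known to the user in advance. We arrange for the sums to form a triangular system, and the load is $(1-\rho^{K-M})/(1-\rho^P)$.

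Several tools are borrowed. Hiding symbol positions by random permutations, and cancelling unwanted sums across servers, come from \cite{SunJafar}. Downloading $P$ MDS-coded mixtures, and reusing decoded symbols of requested files, come from \cite{Banawan}. Exploiting side information through parity symbols comes from \cite{Kadhe,Chen}. For $P=1$, shifted queries appear in \cite{Chor,Tian}, and independent inclusion of files is implicit in \cite{SunJafar,Tian}. The converse is the argument of \cite{SunJafar,Chen}, used for sets of requested files as in \cite[Theorem~1]{Issa}, and we claim no novelty for it. Our contribution is the two schemes.

Section~\ref{Sec:Setup} fixes the model and Section~\ref{Sec:Main} states the theorem. The schemes are in Section~\ref{Sec:Ach}, the lower bound is in Section~\ref{Sec:Conv}, and Section~\ref{Sec:Concl} contains closing remarks.

\section{Problem Setup}\label{Sec:Setup}
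We use the model of \cite{SJM}. Each of $N$ servers stores the files $W_1,\ldots,W_K$, which are independent and uniform over $\mbb{F}^L$ for a finite field $\mbb{F}$. We write $W_k=(w_k(1),\ldots,w_k(L))$ and $W_{\mc{T}}=\{W_k:k\in\mc{T}\}$, and measure entropy in symbols of $\mbb{F}$. The user holds $W_{\mc{S}}$ and requests $W_{\mc{P}}$, where $\mc{S},\mc{P}\subseteq[1:K]$ are any disjoint sets of sizes $M\ge0$ and $P\ge1$.

The user draws queries $Q^{\mc{S},\mc{P}}_{[1:N]}$ independently of the library. Server $n$ sees only $Q^{\mc{S},\mc{P}}_n$, and returns a function $A^{\mc{S},\mc{P}}_n$ of this query and the library. A scheme is \emph{valid} if it meets two constraints.
\begin{itemize}
\item \emph{Privacy:} for each $n$, the distribution of $Q^{\mc{S},\mc{P}}_n$ is the same for all $(\mc{S},\mc{P})$.
\item \emph{Decodability:} for each $(\mc{S},\mc{P})$, the queries, the answers and $W_{\mc{S}}$ determine $W_{\mc{P}}$.\footnote{Our decoders also refer to the user's random choices. They never err, so any choices consistent with the queries give the same output.}
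\end{itemize}
The \emph{load} of a scheme is $\frac{1}{PL}\sum_{n=1}^N H(A^{\mc{S},\mc{P}}_n)$. Its infimum over all $L$ and all valid schemes is $D^{\mathsf{PSI}}(N,K,P,M)$, the reciprocal of the capacity.

\section{Main Result}\label{Sec:Main}
The result we prove is the following.

\begin{thm}[{\cite[Theorem~1]{SJM}}]\label{thm:Main}
If $P\ge\frac{K-M}{2}$, then
\begin{equation}\label{eq:High}
D^{\mathsf{PSI}}(N,K,P,M)=1+\frac{K-M-P}{PN}.
\end{equation}
If $P\le\frac{K-M}{2}$ and $\frac{K-M}{P}\in\mbb{N}$, then
\begin{equation}\label{eq:Low}
D^{\mathsf{PSI}}(N,K,P,M)=\frac{1-N^{-(K-M)/P}}{1-N^{-1}}.
\end{equation}
\end{thm}

For $N=1$, the right side of \eqref{eq:Low} is read as its limit $(K-M)/P$. Both expressions involve $K$ and $M$ only through $K-M$, which is the library size reduction observed in \cite{SJM}. The proof holds over every finite field, with zero decoding error.

\section{The Achievability Proof}\label{Sec:Ach}
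We begin with an example of the harder case, $P\le\frac{K-M}{2}$.

\begin{example}
Let $N=4$, $K=7$, $M=1$ and $P=2$. The user secretly permutes the symbols of each file, and wants files $A$ and $B$. For each of the $32$ subsets $T$ of the other five files, it forms four sums $I_1,\ldots,I_4$, each made of one unused symbol from every file in $T$. (An empty sum is zero.) It also takes unused symbols $a_n,a'_n$ of $A$ and $b_n$ of $B$, for $n\in[1:4]$. With subscripts modulo $4$, server $n$ computes
\[
I_n,\quad I_{n+1}+b_n,\quad I_{n+2}+a_n,\quad I_{n+3}+b_{n+1}+a'_n .
\]
Each server thus computes one sum for every subset of the library and sees no symbol twice, whatever the request is. The sums of all four servers reveal first the $I$'s, then four symbols of $B$, and then eight symbols of $A$. A second round, with $A$ and $B$ exchanged, brings both files to $L=32\cdot12=384$ symbols.

Of the $128$ sums at a server in one round, the user already knows two: the empty sum and the single symbol of its own file. So $126$ MDS parity symbols suffice, and the load is $\frac{2\cdot4\cdot126}{2\cdot384}=1+\frac14+\frac1{16}$, as in \eqref{eq:Low}. \hfill$\square$
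\end{example}

Both general schemes use the following form of MDS coding. For $y\in\mbb{F}^m$, fix distinct public elements $\xi_1,\ldots,\xi_m\in\mbb{F}$. By \emph{$d$ checks of $y$} we mean the symbols $\sum_{i=1}^m\xi_i^{\,r}y_i$ for $r\in[0:d-1]$. Since Vandermonde matrices are invertible, $d$ checks and any $m-d$ coordinates determine $y$. We may assume that $\mbb{F}$ is large enough for this. Otherwise, we treat blocks of symbols as elements of an extension field, which multiplies the file length and the download by the same factor.

\subsection{The Achievable Scheme for $P\ge\frac{K-M}{2}$}
Let $L=N$, and read symbol positions modulo $N$. The user draws $z$ uniformly from $\mbb{Z}_N^K$ and sends server $n$ the vector
\[
q_n=z+n\mathbf{1}_{\mc{P}},
\]
where $\mathbf{1}_{\mc{P}}$ is the indicator vector of $\mc{P}$. Each $q_n$ is uniform, so privacy holds. Server $n$ forms $Y_n=(w_k(q_{n,k}))_{k\in[1:K]}$. Server $1$ returns $K-M$ checks of $Y_1$, and each server $n>1$ returns $P$ checks of $Y_n$.

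The user knows $M$ coordinates of $Y_1$, so it recovers $Y_1$. Every other $Y_n$ agrees with $Y_1$ outside $\mc{P}$, so it recovers these too. For $k\in\mc{P}$, the positions $z_k+n$ run through all of $W_k$. Hence
\[
D^{\mathsf{PSI}}\le\frac{K-M+(N-1)P}{PN}=1+\frac{K-M-P}{PN}.
\]
This scheme is valid for every $P$. In particular, it also achieves \eqref{eq:Low} when $N=1$.

\subsection{The Achievable Scheme for $P\le\frac{K-M}{2}$}\label{Sec:Low}
Let $N\ge2$, and fix a rational $\rho$ with $N^{-1/P}\le\rho<1$. Take a public set $\Omega$ of $m$ \emph{slots}. Each slot $\omega$ has a \emph{type} $T(\omega)\subseteq[1:K]$, and each subset $T$ is the type of exactly $m\rho^{K-|T|}(1-\rho)^{|T|}$ slots, where $m$ is chosen to make these numbers integers. In other words, the type of a random slot omits each index independently with probability $\rho$. Set
\[
L=Nm(1-\rho^P).
\]
The user orders the symbols of each file by a secret uniform permutation, independently for different files. A \emph{fresh} symbol is the next one in this order that has not yet been used.

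The scheme has $P$ rounds, whose queries are all sent at once. In each round the requested indices are listed as $p_0,\ldots,p_{P-1}$, and the list is rotated by one place from round to round. We describe one round.

\emph{Layers.} For $j<P$, layer $j$ consists of the single index $p_j$. Layer $P$ consists of all indices outside $\mc{P}$. For $j\in[0:P]$, let $\Omega_j$ be the set of slots whose type contains none of $p_0,\ldots,p_{j-1}$. The user fills a table $Z_j$ indexed by $[1:N]\times\Omega_j$. Its entry $Z_j(n,\omega)$ is the sum of one fresh symbol from each file that is both in layer $j$ and in $T(\omega)$.

A file in layer $j$ spends $Nm(1-\rho)\rho^j$ symbols on this. A requested file visits each layer $j<P$ once, so over the $P$ rounds it spends exactly $L$ symbols. Any other file stays in layer $P$ and spends fewer. Thus fresh symbols never run out.

\emph{Queries.} For each $j\in[0:P]$, group the slots by the value of $T(\omega)\setminus\{p_0,\ldots,p_{j-1}\}$. By independence, a fraction $\rho^j\ge1/N$ of each group $G$ lies in $\Omega_j$, so
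\begin{equation}\label{eq:Room}
|G|\le N\,|G\cap\Omega_j|.
\end{equation}
Hence, for each $n$, the map $\omega\mapsto(n,\omega)$ on $G\cap\Omega_j$ extends to an injection $G\to[1:N]\times(G\cap\Omega_j)$. Fixing such an extension in every group gives an injection $f_{n,j}:\Omega\to[1:N]\times\Omega_j$. Server $n$ is asked to compute
\begin{equation}\label{eq:Y}
Y_n(\omega)=\sum_{j=0}^{P}Z_j\big(f_{n,j}(\omega)\big),\qquad\omega\in\Omega.
\end{equation}
Since $f_{n,j}$ respects the groups, term $j$ involves exactly the files of layer $j$ that lie in $T(\omega)$. So $Y_n(\omega)$ is a sum of one symbol from each file in $T(\omega)$. The query gives the position of this symbol for every $\omega$ and every $k\in T(\omega)$.

\emph{Privacy.} The slots and their types do not depend on $(\mc{S},\mc{P})$. No symbol is named twice to the same server, because table entries use fresh symbols and each $f_{n,j}$ is injective. The positions that a server receives for a file therefore form a uniformly random sequence of distinct elements of $[1:L]$, of fixed length, independently for different files. This distribution does not depend on $(\mc{S},\mc{P})$.

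\emph{Answers and decodability.} The user can compute $Y_n(\omega)$ for the $m\rho^{K-M}$ slots with $T(\omega)\subseteq\mc{S}$. Server $n$ returns $d=m(1-\rho^{K-M})$ checks of $Y_n$, so the user obtains all of $Y_n$. For $\omega\in\Omega_j$, the terms of \eqref{eq:Y} before term $j$ vanish and $f_{n,j}(\omega)=(n,\omega)$. Thus
\[
Z_j(n,\omega)=Y_n(\omega)-\sum_{i>j}Z_i\big(f_{n,i}(\omega)\big).
\]
This yields the tables $Z_P,Z_{P-1},\ldots,Z_0$ in turn. Every requested symbol is an entry of some table in some round, so the user recovers $W_{\mc{P}}$.

\emph{Load.} The servers send $PNd$ symbols in total. Therefore
\[
D^{\mathsf{PSI}}\le\frac{PNd}{PL}=\frac{1-\rho^{K-M}}{1-\rho^{P}}.
\]
Letting $\rho$ decrease to $N^{-1/P}$ gives the upper bound in \eqref{eq:Low}.

\begin{remark}\label{rem:Exact}
The limit suffices for Theorem~\ref{thm:Main}, since $D^{\mathsf{PSI}}$ is an infimum. When $P$ divides $K-M$, the same scheme with other type counts attains \eqref{eq:Low} exactly, at a finite $L$. The Appendix shows this.
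\end{remark}

\section{The Converse Proof}\label{Sec:Conv}
Fix a valid scheme and a set $\mc{S}$. Put $K'=K-M$, and number the files so that $\mc{S}=[K'+1:K]$. For $t\in[0:K']$, define
\[
h(t)=\sum_{n=1}^N H\big(A^{\mc{S},\mc{P}}_n\,\big|\,Q^{\mc{S},\mc{P}}_n,W_{[t+1:K]}\big)\ge0 .
\]
By privacy, the joint distribution of the library and one server's query and answer is the same for all $\mc{P}$. So $h(t)$ does not depend on $\mc{P}$. The load is at least $h(K')/(PL)$, and both regimes follow from one inequality.

\begin{lemma}\label{lem:Step}
If $0\le s\le t\le K'$ and $s\le P$, then
\[
h(t)\ge sL+\frac1N\,h(t-s).
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{The Lower Bound for $P\ge\frac{K-M}{2}$}
Here $K'-P\le P$. Using Lemma~\ref{lem:Step} with $s=P$ and then with $s=K'-P$, we get
\[
h(K')\ge PL+\frac{h(K'-P)}{N}\ge PL+\frac{(K'-P)L}{N}.
\]
Division by $PL$ gives the lower bound in \eqref{eq:High}.

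\subsection{The Lower Bound for $P\le\frac{K-M}{2}$}
Here $K'/P$ is assumed to be an integer. Using Lemma~\ref{lem:Step} that many times with $s=P$, we get
\[
h(K')\ge PL\Big(1+\frac1N+\cdots+\frac1{N^{K'/P-1}}\Big).
\]
This gives the lower bound in \eqref{eq:Low}, and Theorem~\ref{thm:Main} is proved.

\section{Conclusions}\label{Sec:Concl}
We have proved the capacity theorem of \cite{SJM} with two direct schemes and one entropy inequality. In the second scheme, the library size reduction has a plain cause: the user knows a sum in advance when it omits all $K-M$ unknown files, and the fraction of such sums is $\rho^{K-M}$. That scheme uses files of length exponential in $K$, which we have not tried to reduce. Our argument does not determine the capacity for $N\ge2$ when $P<(K-M)/2$ and $P$ does not divide $K-M$, a case that is also outside the theorem of \cite{SJM}.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:Step}]
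Choose a request $\mc{P}$ with $[t-s+1:t]\subseteq\mc{P}\subseteq[1:K']$, and let $Q$ and $A$ collect its $N$ queries and answers. The library is independent of $Q$, and $A_n$ is a function of $Q_n$ and the library. So conditioning on $Q$ in place of $Q_n$ does not change $h$. Now
\begin{align*}
h(t)&\stackrel{\text{(a)}}{\ge}H(A\mid Q,W_{[t+1:K]})\\
&\stackrel{\text{(b)}}{=}H(A,W_{[t-s+1:t]}\mid Q,W_{[t+1:K]})\\
&\stackrel{\text{(c)}}{=}sL+H(A\mid Q,W_{[t-s+1:K]})\\
&\stackrel{\text{(d)}}{\ge}sL+\tfrac1N\,h(t-s).
\end{align*}
Step (a) is subadditivity. Step (b) is decodability, since $\mc{S}\subseteq[t+1:K]$. Step (c) uses the chain rule and independence. Step (d) holds because the conditional entropy of $A$ is at least that of each $A_n$, and hence at least their average.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:Exact}]
Consider the polytope of vectors $(x_0,\ldots,x_K)\ge0$ with $\sum_s\binom Ks x_s=1$ and
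\begin{equation}\label{eq:Poly}
\sum_{i=0}^j\binom ji x_{s+i}\le Nx_s,\quad j\in[0:P],\ s\in[0:K-j],
\end{equation}
where equality is required for $j=P$. It contains the point $x_s=\rho^{K-s}(1-\rho)^s$ with $\rho=N^{-1/P}$, for which the left side of \eqref{eq:Poly} is $\rho^{-j}x_s$.\footnote{The equalities for $j=P$ are the recurrence of \cite{Banawan}, and this point corresponds to its positive root $1/(N^{1/P}-1)$. The load calculation in \cite{SJM} also uses a single root, by taking all $P$ roots to be equal, although they are distinct in \cite[Eq.~(30)]{Banawan}. We do not rely on that step.} The constraints have integer coefficients, so the polytope has a rational vertex $x$. Choose $m$ to clear its denominators, and give each type $T$ exactly $mx_{|T|}$ slots.

Then \eqref{eq:Poly} is \eqref{eq:Room}, so only the counts in Section~\ref{Sec:Low} need to be redone. Let $c_j$ be the fraction of slots that omit $j$ given indices, which is the same for every choice of the indices. Among the slots with any given type outside a set of $P$ indices, exactly a fraction $1/N$ omit that set, by the equalities in \eqref{eq:Poly}. Hence $c_{j+P}=c_j/N$, and so $c_P=1/N$ and $c_{K-M}=N^{-(K-M)/P}$.

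A file in layer $j$ spends $Nm(c_j-c_{j+1})$ symbols. This does not increase with $j$, since $c_j-c_{j+1}$ is the fraction of slots that contain one given index and omit $j$ others. We can therefore take $L=Nm(1-c_P)$ and $d=m(1-c_{K-M})$. The ratio $Nd/L$ is then exactly \eqref{eq:Low}.
\end{proof}

\end{document}
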